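# TIEBET: FALSE EVIDENCE FROM SHUFFLED TIES, AND BETS THAT NEED NO ORDER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential tests on event streams use null hypotheses that condition on the past, but rounded timestamps hide which events were past. GRAPHBET reads tied events in a random order. We ask how much false evidence this can create when the null holds in the order in which the events really occurred. For $n$ tied events and a candidate with reference probability $p$, a bettor that sees only hits and misses can gain $(1/4+o(1))\log n$ in expected log wealth, and no more. A bettor that also sees record labels can gain a linear amount. A Z-channel capacity determines this rate within a factor of two, and the rate is asymptotic to $p/e$ for rare candidates. Inflating the reference does not remove the gain, and the false discovery rate (FDR) can tend to one under the global null. For singleton candidates among $N$ destinations at sensitivity level $\Gamma$, with $N/\Gamma$ an integer, the rate is exactly $(1-\log\Gamma/\log N)\log\Gamma$, and a random order is as bad as the worst one. We then give a repair. The geometric mean of any reference e-value and a sufficiently strong frozen bet is valid for every hidden order. We find the exact strength required and prove a minimax optimal growth guarantee.

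## 1 INTRODUCTION

GRAPHBET (Anonymous, 2027) tests whether a frozen set of destinations receives more interactions than its opportunities explain. Its null bounds the probability of each hit given all earlier events. When timestamps are tied, it draws an independent permutation and assumes that the null holds in that order. Its guarantees are correct under this assumption. Ties often arise from rounding, however. A scientific argument then supports the null in the real order, which the log has lost.

Consider an editor who makes two edits a day. Each edit hits the candidate set with its reference probability $1/2$, except that the editor never visits the set twice in one day. The null holds in real time. Now shuffle the two records. If the first is a miss, the second is a hit with probability $3/5$. A bettor who stakes a fifth of its wealth in that situation accumulates unbounded evidence over many days.

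The question is how large this effect can be, and what it costs to remove. Our contributions are as follows.

- We characterize the shuffled bets that remain valid, and find the sharp growth of false evidence for bettors that ignore record labels.
- We construct null sources whose shuffled records are unpredictable up to a critical fraction and almost determined afterwards. They show that every composite null of the form considered here admits exponentially large false evidence.
- We compute the exponent exactly for singleton candidates and asymptotically for one rare candidate. For one candidate at fixed $p$, our bounds differ by at most a factor of two.
- We introduce TIEBET, which permits arbitrary modeling of a candidate's hits within a batch and controls FDR without knowledge of the real order.

## 2 RELATED WORK

**Sequential evidence and order.** Betting tests rest on nonnegative supermartingales (Ramdas et al., 2023), and e-BH converts their values into FDR control (Wang & Ramdas, 2022). Vovk & Wang (2020) characterize how to merge e-values that are valid in a known order. Choe & Ramdas (2024) and Wang et al. (2025) study what happens when the filtration is enlarged, whereas a shuffle produces an incomparable filtration. Pournaderi (2026) averages evidence over orderings in Rosenblatt tests, where a specified joint law supplies the conditional laws in every order. To our knowledge, the loss of validity for a shuffled composite conditional null has not been quantified.

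**Prediction in different orders.** The closest work is that of Cohen et al. (2007), who use the invariance of entropy to bound the effect of a scanning order on prediction loss; see also Ordentlich & Shayevitz (2015). Our linear upper bounds adapt this idea. The main additions are matching lower bounds for a uniformly random order, and the repair. Our null sources are one-sided relatives of those of Santha & Vazirani (1986). The label-blind gain is a form of card counting (Thorp & Walden, 1973).

**Coding arguments.** The lower bounds combine log-optimal betting (Kelly, 1956), random tree codes (Gallager, 1968), soft covering (Wyner, 1975), and the entropy accounting behind the erasure-channel area theorem (Ashikhmin et al., 2004). We also use the bound of Barron & Cover (1988) on the value of side information and the normalization of Shtarkov (1987). The constant $1/e$ is familiar from the Z-channel (Golomb, 1980). The versions needed here are proved in the appendices.

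## 3 PROBLEM SETUP

**Batches and the real-time null.** A batch has events labeled $1,\dots,n$, with marks $Y_i$ in a finite set $\mathcal Y$. As in GRAPHBET, the list of events is fixed when the batch opens. We condition on the information available then. Each candidate $A$ in a nonempty family $\mathcal A$ of nonempty subsets of $\mathcal Y$ has a cap $p_A\in(0,1)$. We assume that

$$\mathcal P=\{\text{laws } r \text{ on }\mathcal Y:\ r(A)\le p_A\text{ for all }A\in\mathcal A\}$$

is nonempty. The *real-time null* holds if there are a filtration $(\mathcal G_t)$ and an enumeration $\pi_1,\dots,\pi_n$ of the labels such that $\pi_t$ is $\mathcal G_{t-1}$-measurable, $Y_{\pi_t}$ is $\mathcal G_t$-measurable, and

$$\operatorname{Law}(Y_{\pi_t}\mid\mathcal G_{t-1})\in\mathcal P\qquad(t=1,\dots,n).\tag{1}$$

Let $\mathcal N_n$ be the set of resulting laws of $Y=(Y_1,\dots,Y_n)$.

**Bettors.** A bettor reads the records in an order $\sigma$ independent of $Y$. Knowing $\sigma$ and the marks already read, it chooses stakes $\eta_{t,A}\ge0$ with sum at most one. Its wealth is

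$$W=\prod_{t=1}^n\Big[1+\sum_{A\in\mathcal A}\eta_{t,A}\Big(\frac{\mathbf 1\{Y_{\sigma_t}\in A\}}{\widetilde p_A}-1\Big)\Big],\tag{2}$$

where $\widetilde p_A\in[p_A,1)$ allows an inflated reference. The bettor is *shuffled* if $\sigma$ is uniform. It is *blind* if its stakes depend only on the sequence of marks read, and not on their labels. The *false-evidence rate* is

$$\gamma=\lim_{n\to\infty}\frac1n\sup\mathbb E_Q\log W,\tag{3}$$

where the supremum is over $Q\in\mathcal N_n$ and shuffled bettors. Appendix A shows that the limit exists.

**Two models.** In the *hit model*, $\mathcal Y=\{0,1\}$ and the only candidate is $\{1\}$, with cap $p$. Then (2) is GRAPHBET's wealth for one slot, and $\widetilde p=\Gamma p$ gives its sensitivity version. We write $P_0$ for the law of independent hits at the cap.

In the *destination model*, there are $N$ destinations with a uniform reference. Every singleton is a candidate with $p_A=\widetilde p_A=\Gamma/N$. We take $M=N/\Gamma$ to be an integer with $2\le M<N$.

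Logarithms are natural. We write $h$ for the entropy of a law or of a Bernoulli parameter, $H$ for the entropy of a random variable, and $\mathrm{kl}$ for Bernoulli relative entropy.

## 4 THE TIEBET METHOD

Consider one slot in the hit model, now allowing event $i$ its own cap $p_i$, fixed when the batch opens. TIEBET combines two components.

The first is any $Z\ge0$ with $\mathbb E_{P_0}Z\le1$, computed from the slot's hit indicators in the batch and from independent randomness. It may be the wealth of a shuffled bettor, or the likelihood ratio of a joint model trained on earlier batches. It need not be valid under the directional null.

The second is a *frozen bet*, whose stakes $\eta_i\in[0,1]$ are chosen when the batch opens:

$$F=\prod_{i=1}^n\ell_i(Y_i),\qquad \ell_i(y)=1+\eta_i(y/p_i-1).$$

Choose $b\in(0,1)$, also at the opening, so that

$$(1-\eta_i)^{1-b}\le(1-p_i)^b\quad\text{for every }i.\tag{4}$$

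When the batch closes, multiply the slot's wealth by

$$E=Z^bF^{1-b}.\tag{5}$$

Reports are made by e-BH at batch closings. For $b=1/2$, condition (4) is simply $\eta_i\ge p_i$. If $Z=F$, then $E=F$, so nothing is lost when a frozen bet is already the best choice.

## 5 THEORY

**Proposition 1 (Valid shuffled bets).** *In the hit model with $\widetilde p=p$, let $\overline W(y)=\mathbb E(W\mid Y=y)$. Then $\mathbb E_QW\le1$ for all $Q\in\mathcal N_n$ if and only if $\overline W$ is nondecreasing in each coordinate.*

Frozen bets and their mixtures are therefore safe. GRAPHBET's implementation freezes neural memory within a batch, and this protects it when the references also stay fixed. Appendix F treats moving references.

**Theorem 2 (Blind bettors).** *In the hit model with fixed $\widetilde p=p$, the supremum of $\mathbb E_Q\log W$ over $Q\in\mathcal N_n$ and blind shuffled bettors is $(1/4+o(1))\log n$.*

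The lower bound needs only a source that stops hitting once it fills a quota. Labels permit a much larger effect.

Let $\mu$ be a finitely supported distribution on laws on $\mathcal Y$. Attach an independent $U(x)\sim\mu$ to every finite word $x$, and call this collection $T$. The *tree source* is

$$Q^T(y)=\prod_{i=1}^nU(y_1,\dots,y_{i-1})(y_i).$$

If $\mu$ is supported on $\mathcal P$, then $Q^T\in\mathcal N_n$ for every $T$. Put $\rho=\int r\,d\mu(r)$ and $\bar h=\int h(r)\,d\mu(r)$. Assume $h(\rho)>0$ and set $s_*=\bar h/h(\rho)\in[0,1]$.

**Theorem 3 (All-or-nothing prediction after a shuffle).** *Draw $Y\sim Q^T$ and an independent uniform order $\sigma$. Let $q_t$ be the conditional law of $Y_{\sigma_t}$ given $T$, $\sigma$, and the marks already read. With expectations that include $T$,*

$$\sum_{t\le s_*n}\mathbb E\,\mathrm{KL}(q_t\|\rho)=o(n),\qquad\sum_{t>s_*n}\mathbb E\,h(q_t)=o(n).\tag{6}$$

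The source uses its freedom within the null to encode its own past. Once a fraction $s_*$ has been read, the bettor can predict almost all remaining marks.

**Theorem 4 (False-evidence rate).** *Let $g(v)=\max_{A\ni v}\log(1/\widetilde p_A)$, with $g(v)=0$ if no candidate contains $v$. Let $\mu$ be supported on $\mathcal P$. Let a law $w$ of full support and $\lambda\in(0,1]$ satisfy $w(A)\le\widetilde p_A^{\,1/\lambda}$ for all $A\in\mathcal A$. Then*

$$(1-s_*)\sum_v\rho(v)g(v)\ \le\ \gamma\ \le\ \lambda\max_{r\in\mathcal P}\mathrm{KL}(r\|w).\tag{7}$$

*The right side bounds $n^{-1}\mathbb E_Q\log W$ for every $n$ and every reading order. For each $\gamma'<\gamma$, there are null sources and shuffled bettors with $\mathbb P(W\ge e^{n\gamma'})\to1$. Moreover, $\gamma>0$ if and only if $\mathcal P$ contains more than one law.*

**Corollary 5 (One candidate).** *In the hit model, put $z=p(1-p)^{(1-p)/p}$, $p_*=z/(1+z)$, and $C=\log(1+z)$. Then*

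$$C\,\frac{p_*\log(1/\widetilde p)}{h(p_*)}\ \le\ \gamma\ \le\ C\,\frac{\log(1/\widetilde p)}{\log(1/p_*)}.\tag{8}$$

*The left side is at least half the right side. If $\widetilde p=\Gamma p$ with $\Gamma$ fixed, then $\gamma\sim p/e$ as $p\to0$.*

*For $\widetilde p=p$, let $\kappa=\lim_nn^{-1}\log\sup\mathbb E_QW$, with the supremum as in (3). Every reading order satisfies $\mathbb E_QW\le(1+p)^n$, and $\kappa\sim p$ as $p\to0$.*

Here $C$ is the capacity of the Z-channel whose sender chooses between hit probabilities $0$ and $p$. A rare null candidate can thus gain $1/e$ nats for each hit expected under the reference. A deterministic correction that turns every shuffled wealth into an e-value costs asymptotically one nat per expected hit.

**Corollary 6 (Singleton candidates).** *In the destination model,*

$$\gamma=\Big(1-\frac{\log\Gamma}{\log N}\Big)\log\Gamma,\tag{9}$$

*and $\mathbb E_QW\le e^{n\gamma}$ for every $n$, every $Q\in\mathcal N_n$, and every reading order.*

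Dividing by $e^\gamma$ per event therefore restores validity. Any smaller divisor allows a type-I error tending to one, even after a shuffle.

**Corollary 7 (Failure of FDR control).** *In the hit model, fix $p\le\widetilde p<1$, a positive ceiling on stakes, a slot count $K$, and a level $\alpha\in(0,1)$. There is a stream of batches of fixed size, with every slot null in real time, on which shuffled bettors make the FDR of e-BH tend to one.*

The remaining results concern the repair.

**Theorem 8 (Validity in every hidden order).** *In the setting of Section 4, for any frozen stakes and any $b\in(0,1)$,*

$$\sup_{Z}\ \sup_{Q\in\mathcal N_n}\mathbb E_Q\big[Z^bF^{1-b}\big]=\prod_{i=1}^n\max\Big\{1,\frac{(1-\eta_i)^{1-b}}{(1-p_i)^b}\Big\}.\tag{10}$$

*Hence (5) is an e-value for every choice of $Z$ if and only if (4) holds.*

**Theorem 9 (Evidence that survives the loss of order).** *Let all caps equal $p$. Let an alternative $Q'$ have expected hit count $n\rho$ and entropy $n\bar h>0$. Define $r\in[\rho,1)$ by $h(r)/r=\bar h/\rho$, and put*

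$$G=\frac\rho r\,\mathrm{kl}(r\|p)\,\mathbf 1\{r>p\}.$$

*(a) If $r>p$, take $Z=Q'/P_0$, $\eta_i=(r-p)/(1-p)$, and $1-b=\log(1-p)/\log(1-r)$. Then (4) holds and $\mathbb E_{Q'}\log E=nG$. If $r\le p$, not betting attains $nG=0$.*

*(b) For every such $Q'$, no e-value for $\mathcal N_n$ has expected logarithm above $nG+n\log\frac1{1-p}$.*

*(c) Whenever $n\rho/r$ is an integer, some alternative with the same $\rho$ and $\bar h$ admits no e-value for $\mathcal N_n$ with expected logarithm above $nG$.*

Thus $G$ is the minimax growth rate at a given hit rate and entropy. It is positive exactly when the entropy per hit is below $h(p)/p$.

**Corollary 10 (FDR control with ties).** *Use $K$ slots with GRAPHBET's registration and padding rules. Suppose each null slot satisfies (1) in every batch after its birth, conditionally on the graph-wide information at the opening. With factors (5) satisfying (4), e-BH controls FDR at level $\alpha$ at any finite post-registration stopping time among batch closings. So does the union of its reports up to that time.*

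## 6 NUMERICAL ILLUSTRATIONS

We report no experiments. The values below evaluate the formulas of Section 5.

Table 1: Bounds (8) on false evidence per expected hit, $\gamma/p$, at $\widetilde p=p$.

| $p$ | .5 | .1 | .01 | .001 | $\to0$ |
|---|---|---|---|---|---|
| Attained in a random order | .124 | .205 | .257 | .285 | $1/e$ |
| Upper bound for every order | .192 | .266 | .303 | .321 | $1/e$ |

With $N=1000$ and $\Gamma=1.25$, the exact rate (9) is .216 nats per event. For the repair, $p=.01$ and $\eta=.1$ permit $b=.91$, so most of the weight remains on the adaptive component.

The repair can also find evidence that frozen bets miss. Suppose events form known independent pairs with identical outcomes, and each pair hits with probability $p=.01$. No frozen bet has positive expected log wealth. Theorem 9 gives $r\approx.153$ and growth of .0186 nats per event.

## 7 DISCUSSION

Choosing the order independently of the outcomes prevents selection by the analyst. It does not prevent a record read early from revealing information about an event that preceded it in real time. The protection must come from the form of the bet.

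The results have three main limitations. First, we have not determined $\gamma$ exactly in the hit model at fixed $p$. Second, tree sources have exponentially long descriptions and the rates are asymptotic in batch size. They measure what the null permits, not what typical logs contain. Third, TIEBET assumes a fixed list of events, and within a batch it uses only the slot's own hit indicators. The slot's null does not restrict other contexts, which could copy its outcomes.

## 8 CONCLUSION

A composite conditional null does not survive a shuffle. The resulting false log evidence is logarithmic in batch size for blind bettors and linear for bettors that see labels. Geometric pooling with a frozen bet restores validity for every hidden order, with a minimax optimal growth guarantee.

## A STRUCTURE OF THE REAL-TIME NULL

We use the following consequence of Jensen's inequality: for $X\ge0$ and $Q\ll P$,

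$$\mathbb E_Q\log X\le\mathrm{KL}(Q\|P)+\log\mathbb E_PX.\tag{A.1}$$

**Lemma 11.** *Let $Q\in\mathcal N_n$. In (ii)–(iv), the null set $\mathcal P_i$ may depend on the label.*

*(i) $\mathrm{KL}(Q\|w^{\otimes n})\le n\max_{r\in\mathcal P}\mathrm{KL}(r\|w)$.*

*(ii) $Q(y)\le\prod_i\max_{r\in\mathcal P_i}r(y_i)$.*

*(iii) For $a\ge1$ and $f_i\ge0$,*

$$\sum_yQ(y)^a\prod_if_i(y_i)\le\prod_i\max_{r\in\mathcal P_i}\sum_vr(v)^af_i(v).$$

*(iv) In the hit model, $Y\sim Q$ can be coupled with $X\sim P_0$ so that $Y\le X$ coordinatewise.*

*Proof.* Call a source *simple* if $\pi_t$ and the conditional law $r_t\in\mathcal P_{\pi_t}$ are deterministic functions of the earlier marks. We first show that $Q$ is a mixture of simple sources.

Consider a history of labels and marks together with a next label $i$, having positive probability. This event belongs to $\mathcal G_{t-1}$. By convexity, the law of $Y_i$ given the event lies in $\mathcal P_i$. Draw in advance, independently for every history, a next label from its conditional distribution. Given this table, the source is simple. A run visits each history at most once, so averaging over tables reproduces $Q$.

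The left sides of (i)–(iii) are convex in $Q$, and (iv) is preserved by mixing. We may therefore assume $Q(y)=\prod_tr_t(y_{\pi_t})$ is simple. Part (i) is the chain rule and (ii) is immediate. Part (iii) follows by induction on $n$ after conditioning on the first mark. For (iv), take independent uniforms $\xi_i$ and set $Y_{\pi_t}=\mathbf 1\{\xi_{\pi_t}\le r_t(1)\}$ and $X_i=\mathbf 1\{\xi_i\le p_i\}$. □

**Joining batches.** The union of independent null batches is a null batch. A uniform order on the union induces independent uniform orders on the parts. Running a separate bettor on each part gives a product of independent wealths. Hence $\sup\mathbb E\log W$ and $\log\sup\mathbb EW$ are superadditive in $n$. Both are nonnegative and $O(n)$, so the limits $\gamma$ and $\kappa$ exist.

*Proof of Proposition 1.* Under $P_0$, each factor has conditional mean one, so $\mathbb E_{P_0}\overline W=1$. If $\overline W$ is nondecreasing, Lemma 11(iv) gives validity.

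Otherwise, there are a label $i$ and values $x$ of the other marks with $\overline W(x,0)>\overline W(x,1)$. Generate the other marks first, from the reference. Then generate $Y_i$ from the reference, except that a miss is forced on $x$. This source is null, and

$$\mathbb E\overline W=1+P_0(Y_{-i}=x)\,p\,\{\overline W(x,0)-\overline W(x,1)\}>1.\qquad□$$

## B PROOF OF THEOREM 2

Put $D(x)=\mathrm{kl}(x\|p)\mathbf 1\{x>p\}$. This is the largest expected log factor when the hit probability is $x$. It is attained at stake $(x-p)_+/(1-p)$. Let $Y_+=\sum_iY_i$, and let $R_m$ count the hits among the last $m$ records read.

**Upper bound.** The shuffled sequence of marks is exchangeable. Given $Y_+$ and the first $n-m$ marks, the next record is therefore a hit with probability $R_m/m$. By Lemma 11(iv), we can couple $R_m\le B_m\sim\mathrm{Bin}(m,p)$. Since $D$ is nondecreasing, every blind bettor satisfies

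$$\mathbb E\log W\le\sum_{m=1}^n\mathbb ED(R_m/m)\le\sum_{m=1}^n\mathbb ED(B_m/m).$$

The central limit theorem and Taylor expansion give $mD(B_m/m)\Rightarrow\zeta_+^2/2$, where $\zeta$ is standard normal. Chernoff's bound gives $\mathbb P\{mD(B_m/m)>x\}\le e^{-x}$, so the means converge to $\mathbb E\zeta_+^2/2=1/4$. Summing over $m$ proves the upper bound.

**Lower bound.** For large $n$, let $k=\lfloor np-\sqrt n\log n\rfloor$. Draw $X\sim P_0$ and obtain $Y$ by erasing every hit after the $k$th. This source is null in the order $1,\dots,n$. Hoeffding's inequality gives $\mathbb P(Y_+\ne k)\le e^{-2\log^2n}$, so $H(Y_+)\to0$.

For $t=n-m+1$, let $q_t$ be the conditional mean of $R_m/m$ given the first $t-1$ marks. The blind bettor with stakes $(q_t-p)_+/(1-p)$ has $\mathbb E\log W=\sum_t\mathbb ED(q_t)$. The function $\mathrm{kl}(\cdot\|p)-D$ is convex, so

$$\mathbb ED(R_m/m)-\mathbb ED(q_t)\le\mathbb E\,\mathrm{kl}(R_m/m\|p)-\mathbb E\,\mathrm{kl}(q_t\|p)=\mathbb Eh(q_t)-\mathbb Eh(R_m/m).$$

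The last expression is the mutual information between $Y_+$ and the $t$th mark, given the earlier marks. These terms sum to $H(Y_+)$. Thus

$$\mathbb E\log W\ge\sum_{m=1}^n\mathbb ED(R_m/m)-o(1).$$

Let $B_m$ count the hits of $X$ among the last $m$ labels read. Then $B_m\ge R_m$ and, for large $n$,

$$\mathbb E(B_m-R_m)=\frac mn\,\mathbb E\Big(\sum_iX_i-k\Big)_+\le\frac{3m\log n}{\sqrt n}.$$

This is $o(\sqrt m)$ along any sequence with $\log n\le m\le n/\log^3n$. Along every such sequence, $mD(R_m/m)\Rightarrow\zeta_+^2/2$. Fatou's lemma then gives $m\,\mathbb ED(R_m/m)\ge1/4-o(1)$ uniformly on this range. The sum of $1/m$ over the range is $(1-o(1))\log n$, and the other terms are nonnegative. □

## C PROOF OF THEOREM 3

Write $U_i=U(Y_{<i})$. The vectors attached to words of length $i-1$ are independent of everything used to generate $Y_{<i}$. After averaging over $T$, the pairs $(U_i,Y_i)$ are therefore independent and identically distributed. In particular, $Y_i\sim\rho$ and $\mathbb E[-\log U_i(Y_i)]=\bar h$.

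Suppose $s_*>0$ and fix $0<s<s_*$. Let $S$ contain each label independently with probability $s$, and put $S_i=S\cap\{1,\dots,i-1\}$.

**Step 1: the revealed marks do not identify the past.** Let $\omega_i$ be the conditional law of $Y_{<i}$ given $(T,S,Y_{S_i})$. Using $Q^T$ also for its marginals,

$$-\log\omega_i(Y_{<i})=-\log Q^T(Y_{<i})+\log Q^T(Y_{S_i}).$$

By the law of large numbers, the first term is $i\bar h+o_P(i)$.

Given $T$ and $S$, the ratio $\prod_{j\in S_i}\rho(Y_j)/Q^T(Y_{S_i})$ has mean at most one. By Markov's inequality, with probability at least $1-1/i$,

$$\log Q^T(Y_{S_i})\ge\sum_{j\in S_i}\log\rho(Y_j)-\log i=-is\,h(\rho)+o_P(i).$$

Since $\bar h>s\,h(\rho)$, it follows that $\omega_i(Y_{<i})\to0$ in probability. Hence

$$c_i:=\mathbb E\sum_x\omega_i(x)^2=\mathbb E\,\omega_i(Y_{<i})\to0.$$

**Step 2: the next mark has law close to $\rho$.** Given $(T,S,Y_{S_i})$, the mark $Y_i$ has law $m_i=\sum_x\omega_i(x)U(x)$, where $x$ ranges over words of length $i-1$. The weights $\omega_i$ are determined by $S$, $Y_{<i}$, and the vectors attached to shorter words. They are independent of the vectors $U(x)$ in the sum, which are themselves independent with mean $\rho$. Therefore

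$$\mathbb E\|m_i-\rho\|_2^2=c_i\int\|r-\rho\|_2^2\,d\mu(r)\to0,$$

and $\mathbb Eh(m_i)\to h(\rho)$. The event $\{i\in S\}$ is independent of $m_i$. The chain rule in increasing label order gives

$$H(Y_S\mid S,T)=s\sum_{i=1}^n\mathbb Eh(m_i)=ns\,h(\rho)+o(n).\tag{C.1}$$

**Step 3: no entropy remains after the critical fraction.** Put $\Phi(k)=\sum_{t\le k}\mathbb Eh(q_t)$. By the chain rule, $\Phi(k)$ is the average of $H(Y_J\mid T)$ over sets $J$ of size $k$. Thus $\Phi$ is nondecreasing, $\Phi(n)=n\bar h$, and the left side of (C.1) equals $\mathbb E\Phi(|S|)$.

Let $k_*=\lfloor s_*n\rfloor$. Since $\mathbb P(|S|>k_*)\to0$, (C.1) gives $\Phi(k_*)\ge ns\,h(\rho)-o(n)$. Letting $s\uparrow s_*$ yields

$$\Phi(k_*)=n\bar h-o(n).$$

This also holds trivially when $s_*=0$.

The second sum in (6) is $\Phi(n)-\Phi(k_*)=o(n)$. Since $\mathbb Eq_t=\rho$, we have $\mathbb E\,\mathrm{KL}(q_t\|\rho)=h(\rho)-\mathbb Eh(q_t)$. The first sum is therefore $k_*h(\rho)-\Phi(k_*)=o(n)$. □

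## D PROOFS OF THE FALSE-EVIDENCE RATES

### D.1 Proof of Theorem 4

**Upper bound.** Each factor in (2) is a convex combination of the functions $1$ and $\mathbf 1_A/\widetilde p_A$. Each of these has norm at most one in $L^{1/\lambda}(w)$, and hence so does the factor. Successive conditioning gives

$$\mathbb E_{w^{\otimes n}}W^{1/\lambda}\le1\tag{D.1}$$

in every reading order. Apply (A.1) to $W^{1/\lambda}$, and then Lemma 11(i).

**Lower bound.** Fix a ceiling $\bar\eta\in(0,1)$ on the total stake. Let $V(q)$ be the largest expected log factor under a law $q$, subject to this ceiling. Factors are bounded above and away from zero, so $V$ is continuous. It is nonnegative because the bettor may abstain. Its value at the point mass on $v$ is

$$g_{\bar\eta}(v)=\max_{A\ni v}\log(1-\bar\eta+\bar\eta/\widetilde p_A),$$

or zero if no candidate contains $v$.

The continuous function $V(q)-\sum_vq(v)g_{\bar\eta}(v)$ vanishes wherever $h(q)=0$. By compactness, for each $\varepsilon>0$ there is $B<\infty$ such that

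$$V(q)\ge\sum_vq(v)g_{\bar\eta}(v)-\varepsilon-Bh(q)\quad\text{for all }q.$$

For each tree $T$, consider the bettor that attains $V(q_t)$ at step $t$. Use $V\ge0$ for $t\le s_*n$ and the last display for $t>s_*n$. Since $\mathbb Eq_t=\rho$ and $\varepsilon$ is arbitrary, Theorem 3 gives

$$\liminf_n\frac1n\mathbb E\log W\ge(1-s_*)\sum_v\rho(v)g_{\bar\eta}(v).\tag{D.2}$$

This holds whether or not $\mu$ is supported on $\mathcal P$. When it is, every tree gives a null source, and some tree does at least as well as the average. Letting $\bar\eta\uparrow1$ proves (7).

**Remaining claims.** Given $\gamma'<\gamma$, choose a null batch of size $n_0$ and a bettor with $\mathbb E\log W>n_0\gamma'$. Join $\lfloor n/n_0\rfloor$ independent copies, and abstain on any remaining events. The law of large numbers gives $\mathbb P(W\ge e^{n\gamma'})\to1$.

If $\mathcal P$ is a single law, the marks are independent with that law. Then $\mathbb EW\le1$ and $\gamma=0$.

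Otherwise, note that some member of $\mathcal P$ charges a candidate. Indeed, to a member that charges none we can add a small mass on any candidate and renormalize. Let $\mu$ be uniform on such a member and one other member. Strict concavity of entropy gives $s_*<1$, so the left side of (7) is positive. □

### D.2 Proof of Corollary 5

Since $z=e^{-h(p)/p}$,

$$\mathrm{kl}(x\|p_*)=C-h(x)+x\,h(p)/p.\tag{D.3}$$

This convex function equals $C$ at $0$ and at $p$, so its maximum on $[0,p]$ is $C$. Also $p_*<z<p$. The upper bound follows from (7) with $w=\mathrm{Ber}(p_*)$ and $\lambda=\log(1/\widetilde p)/\log(1/p_*)$.

For the lower bound, let $\mu$ choose hit probability $p$ with probability $p_*/p$, and zero otherwise. Its mean is $p_*$. By (D.3) at $x=p_*$, we have $\bar h=p_*h(p)/p=h(p_*)-C$. Thus $1-s_*=C/h(p_*)$, which gives (8).

The ratio of the two bounds is $p_*\log(1/p_*)/h(p_*)$. The function $-x\log x+(1-x)\log(1-x)$ is concave on $[0,1/2]$ and zero at both ends. Since $p_*<1/2$, the ratio is at least $1/2$. As $p\to0$, the ratio tends to one, $C\sim p/e$, and $\log(1/p_*)\sim\log(1/\Gamma p)$. Hence $\gamma\sim p/e$.

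For expected wealth, let $w=\mathrm{Ber}(p/(1+p))$. Lemma 11(ii) gives $Q(y)\le p^{\sum_iy_i}=(1+p)^nw^{\otimes n}(y)$. Then (D.1) with $\lambda=1$ gives $\mathbb E_QW\le(1+p)^n$.

For the matching bound, fix $k>1$ and take $p<1/k$. Let $\mu$ choose hit probability $kp$ with probability $1/k$, and zero otherwise. Replacing $kp$ by $p$ throughout the tree gives a null source $Q_0^T$. The average of $\mathrm{KL}(Q^T\|Q_0^T)$ over $T$ is $n\,\mathrm{kl}(kp\|p)/k$. Apply (A.1) to each tree, average, and use (D.2) with $\bar\eta\uparrow1$. This gives

$$\kappa\ge\Big(1-\frac{h(kp)}{k\,h(p)}\Big)p\log\frac1p-\frac{\mathrm{kl}(kp\|p)}k.$$

As $p\to0$, we have $h(p)-h(kp)/k=p\log k+O(p^2)$, so the first term is $p\log k+o(p)$. The subtracted term is $p(\log k-1+1/k)+o(p)$. Hence $\liminf_{p\to0}\kappa/p\ge1-1/k$. Let $k\to\infty$. □

### D.3 Proofs of Corollaries 6 and 7

For Corollary 6, let $\mu$ choose a uniformly random set of $M$ destinations and return the uniform law on that set. Then $\rho$ is uniform, $\bar h=\log M$, and $g\equiv\log M$. The lower bound in (7) is $(1-\log M/\log N)\log M$, which equals (9).

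Conversely, take $w$ uniform and $\lambda=\log M/\log N$. Lemma 11(ii) gives $Q\le\Gamma^nw^{\otimes n}$. By Jensen's inequality and (D.1),

$$\mathbb E_QW\le\big(\mathbb E_QW^{1/\lambda}\big)^\lambda\le\Gamma^{n\lambda}.$$

Since $\lambda\log\Gamma$ equals (9), this proves the moment bound and, by Jensen's inequality, the upper bound on $\gamma$.

For Corollary 7, take the first $\mu$ of Appendix D.2. The right side of (D.2) is positive for every $\bar\eta>0$. Fix a batch size, a null source, and a bettor with $\mathbb E\log W>0$. Give each slot its own context and an independent copy of this source in every batch. Each log wealth is a random walk with bounded steps and positive drift. Almost surely, all $K$ wealths eventually stay above $K/\alpha$. All slots are null, so the FDR tends to one. □

## E PROOFS FOR TIEBET

*Proof of Theorem 8.* By concavity of $x^b$, averaging $Z$ over its independent randomness can only increase the expectation in (10). We may therefore take $Z=Z(Y)$. Put $a=1/(1-b)$, so that $ab=a-1$. Hölder's inequality gives

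$$\mathbb E_Q[Z^bF^{1-b}]=\sum_y(P_0Z)^b\,QP_0^{-b}F^{1-b}\le\Big(\sum_yQ^aP_0^{1-a}F\Big)^{1-b}.$$

By Lemma 11(iii), the inner sum is at most

$$\prod_i\max_{0\le x\le p_i}\Big\{x^ap_i^{1-a}\ell_i(1)+(1-x)^a(1-p_i)^{1-a}\ell_i(0)\Big\}.$$

Each expression in braces is convex in $x$. It equals one at $x=p_i$ and $(1-p_i)^{1-a}(1-\eta_i)$ at $x=0$. Raising to the power $1-b$ proves the upper bound in (10).

For equality, let $J$ be the set of labels violating (4). Force misses on $J$ and draw the other marks independently at their caps. Take

$$Z=\prod_{i\in J}\frac{\mathbf 1\{Y_i=0\}}{1-p_i}\prod_{i\notin J}\ell_i(Y_i).$$

Then $\mathbb E_{P_0}Z=1$, and $\mathbb E_Q[Z^bF^{1-b}]$ equals the right side of (10). □

*Proof of Theorem 9.* Subadditivity and concavity of entropy give $\bar h\le h(\rho)$. The function $h(x)/x$ decreases strictly to zero on $(0,1]$, so $r$ is well defined. Put $\theta=\rho/r$. Then $\rho=\theta r$ and $\bar h=\theta h(r)$, and hence

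$$\frac1n\mathrm{KL}(Q'\|P_0)=\theta\,\mathrm{kl}(r\|p)-(1-\theta)\log(1-p).\tag{E.1}$$

For (a), write $\eta$ for the common stake. We have $\ell_i(1)=r/p$ and $\ell_i(0)=1-\eta=(1-r)/(1-p)$. Therefore

$$\frac1n\mathbb E_{Q'}\log F=\theta\,\mathrm{kl}(r\|p)+(1-\theta)\log(1-\eta).\tag{E.2}$$

The choice of $b$ gives $(1-b)\log(1-\eta)=b\log(1-p)$, so (4) holds with equality. Adding $b$ times (E.1) to $1-b$ times (E.2) cancels the last terms and leaves $G$.

For (b), note that $P_0\in\mathcal N_n$. By (A.1), every e-value has expected logarithm at most $\mathrm{KL}(Q'\|P_0)$. Now use (E.1), together with $\mathrm{kl}(r\|p)\le-\log(1-p)$ when $r\le p$.

For (c), let $\theta n$ labels hit independently with probability $r$, and let the others always miss. This law has the required hit count and entropy. Replacing $r$ by $\min(r,p)$ gives a null law at relative entropy $nG$. Apply (A.1). □

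*Proof of Corollary 10.* By Theorem 8, the wealth $E_j$ of a null slot is a nonnegative supermartingale across batch closings, starting from one at birth. The rest is the first-entry argument of Anonymous (2027).

Let $\mathcal R$ be the reported set at the stopping time $\tau$. For a single report, put $\tau_j=\tau$. For the union, let $\tau_j$ be the earlier of $\tau$ and the first report containing $j$. In both cases, $j\in\mathcal R$ implies $1/|\mathcal R|\le\alpha E_j(\tau_j)/K$. The false discovery proportion is therefore at most

$$\frac\alpha K\sum_{j=1}^K\mathbf 1\{j\text{ is null}\}E_j(\tau_j).$$

Null labels are measurable at birth, and padded slots have wealth one. Optional stopping bounds the mean of each summand by one. □

## F WHY A MOVING REFERENCE ALSO NEEDS CARE

**Example 12.** Destinations $A$ and $B$ each own one stub, and a chosen destination gains a stub. In real time, source 1 draws from the stub law, and source 2 then always chooses $B$. Both satisfy the directional null for $A$. If the shuffle reads source 2 first and updates the stubs, the reference for source 1 becomes $1/3$. Its true hit probability is $1/2$. Averaged over the shuffle, a frozen stake $\eta$ has expected factor $1+\eta/4$.

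For frozen stakes there is a simple remedy. The factor $1+\eta(y/p-1)$ is nonincreasing in $p$. Replace each reference by any upper bound on its real-time value, such as its maximum over all orders of the observed batch. The resulting product is pathwise at most the real-time product. It is therefore an e-value, even though the bounds are computed after the batch closes.
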